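# Rank Maximal Equal Contribution Has Nearly Optimal First-Choice Guarantees under Strong Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rank Maximal Equal Contribution rule (RMEC) of Aziz, Luo, and Rizkallah rewards participation and gives every coalition its proportional share. We ask how much better a rule with these properties can be, when an agent's welfare is the probability of her most preferred equivalence class. With $n$ agents, no lottery improves on RMEC for every agent by a factor above $n^{1/3}$. We prove that the exponent is optimal: every anonymous and neutral rule with strong SD-participation and proportional share can, on some profile, be improved for every agent by a factor $n^{1/3-o(1)}$. Strong SD-participation alone also limits the protection of minorities. For every fixed $\gamma>0$, a group of $n^{1-\gamma}$ agents with a common first choice can be held to average welfare $\mathrm{polylog}(n)/n$, whereas RMEC guarantees $1/n$ to each agent. Both lower bounds use preferences with ties and place no limit on the number of alternatives.

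## 1 Introduction

A probabilistic social choice function (PSCF) turns agents' preferences into a lottery over alternatives. The lottery may also be read as a division of time or money. In either reading, agents should have a reason to vote, minorities should have influence, and the resource should not be wasted.

Aziz, Luo, and Rizkallah [2] proposed RMEC as a way to combine these aims for weak orders. Each of the $n$ agents controls probability $1/n$ and spends it on those of her first choices that the electorate ranks best. The rule is anonymous, neutral, and ex post efficient. It satisfies proportional share and very strong participation with respect to stochastic dominance (SD).

The agents do not coordinate their spending, and this has two costs. Another lottery may give every agent a much higher probability of a first choice. Moreover, a large group with a common first choice may scatter its contributions and gain nothing from its agreement. For dichotomous preferences, the Nash product rule avoids both costs and keeps all the properties just listed [1,4]. It is natural to look for a similar improvement on weak orders. We show that, in the worst case, almost none is possible.

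| | Participation | First-choice inefficiency | Average welfare of a cohesive group of size $n^{1-\gamma}$ |
|---|---|---|---|
| Nash rule on first choices | SD | $1$ | at least $n^{-\gamma}$ |
| RMEC | very strong SD | at most $n^{1/3}$ | at least $1/n$ |
| Every PSCF (this paper) | strong SD | at least $n^{1/3-o(1)}$ (\*) | at most $\mathrm{polylog}(n)/n$ |

*Table 1. Worst-case guarantees on weak orders with arbitrarily many alternatives, for fixed $\gamma\in(0,1)$. The bound (\*) also assumes anonymity, neutrality, and proportional share.*

**Contributions.** We measure an agent's welfare by the probability of her first equivalence class. The *first-choice inefficiency* of a lottery is the largest factor by which all agents' welfare can be raised simultaneously.

Our main result is that every anonymous and neutral PSCF with strong SD-participation and proportional share has worst-case first-choice inefficiency at least $n^{1/3-o(1)}$ (Proposition 3). RMEC has inefficiency at most $n^{1/3}$ (Proposition 2), so it attains the best exponent that its axioms allow. The improvement in Proposition 3 concerns first choices. We do not claim that the improving lottery SD-dominates the outcome.

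Our second result assumes only strong SD-participation (Proposition 4). A group of size $n^{1-\gamma}$ with a common first choice cannot be guaranteed more than a polylogarithmic multiple of the $1/n$ that RMEC gives to each individual. For a group forming a fraction $\alpha$ of the electorate, where $1/\alpha$ is an integer, no guarantee above $2^{1-1/\alpha}$ is possible. For instance, a cohesive tenth of the electorate can be held to average welfare below $0.2\%$.

Both results come from one family of profiles. For each fixed exponent, and for each fixed $\alpha$, the profiles have a bounded number of equivalence classes.

## 2 Related Work

Moulin [11] showed that Condorcet consistency conflicts with participation when there are sufficiently many agents and alternatives. Brandl, Brandt, and Hofbauer [5] introduced the SD-based participation notions used here. Brandt, Geist, and Peters [7] extended Moulin's impossibility to strong SD-participation. Our bounds make no majoritarian assumption.

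Fair lotteries for dichotomous preferences were studied by Bogomolnaia, Moulin, and Stong [3] and by Duddy [8]. The closest work to ours, besides [2], is by Aziz, Bogomolnaia, and Moulin [1]. We take our measure of inefficiency and our notion of group welfare from them. They proved an efficiency guarantee of order $n^{-1/3}$ for the conditional utilitarian rule, which is the dichotomous counterpart of RMEC. Proposition 2 is essentially their bound, and we include a short proof for completeness. They also showed that the Nash product rule is efficient, satisfies strict participation, and gives a cohesive $\alpha$-fraction average welfare at least $\alpha$. Brandl et al. [4] established stronger contribution incentives for that rule. Participation therefore causes no loss on the dichotomous domain.

Strategyproofness does cause losses. On dichotomous preferences it is incompatible with efficiency and a positive share for every agent [6]. For rankings of $m$ alternatives it worsens the best approximation to proportional fairness from $\Theta(\log m)$ to $\Omega(\sqrt m)$ [9]. Our arguments never change an agent's report and only remove agents.

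We use two standard tools: inversion of cumulative counts on a partially ordered set, and symmetrization of a rule by averaging over relabelings (see, e.g., [10]).

## 3 Preliminaries

Let $N$ be a set of $n$ agents and $A$ a finite set of alternatives. A profile $\succsim$ specifies a weak order $\succsim_i$ over $A$ for each $i\in N$. Its restriction to a nonempty set $P\subseteq N$ is $\succsim_P$. We write $T_i$ for the first equivalence class of agent $i$ and call its members her *first choices*.

A PSCF $f$ assigns a lottery over $A$ to every profile, for all finite nonempty $N$ and $A$. It is *anonymous* if it ignores the names of the agents, and *neutral* if it commutes with renaming the alternatives.

**Participation.** A set $H\subseteq A$ is a *lower set* of $i$ if $a\in H$ and $a\succsim_i a'$ imply $a'\in H$. We write $p\succsim_i^{SD}q$ if $p(H)\le q(H)$ for all lower sets $H$ of $i$. A PSCF satisfies *strong SD-participation* if
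$$f(\succsim)\succsim_i^{SD}f(\succsim_{N\setminus\{i\}})$$
for every profile with at least two agents and every $i\in N$. *Very strong SD-participation* additionally requires a strict improvement whenever one is possible. *SD-participation* requires only that abstaining is never a strict improvement.

**Efficiency.** The *welfare* of agent $i$ under a lottery $p$ is $p(T_i)$. If all agents have positive welfare, the *first-choice inefficiency* of $p$ is
$$\max_{q}\ \min_{i\in N}\ \frac{q(T_i)}{p(T_i)},$$
where $q$ ranges over lotteries. If this exceeds $\lambda$, then some lottery multiplies every agent's expected utility by more than $\lambda$, for all nonnegative utility functions sufficiently close to the indicators of the sets $T_i$.

**Fairness.** A PSCF satisfies *proportional share* if its outcome $p$ always satisfies $p(\bigcup_{i\in G}T_i)\ge |G|/n$ for all $G\subseteq N$. A group $G$ is *cohesive* if $\bigcap_{i\in G}T_i\neq\emptyset$.

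**RMEC.** The rank vector of an alternative lists how many agents put it in their first class, their second class, and so on. Under RMEC, each agent $i$ divides $1/n$ equally among the members of $T_i$ with the lexicographically largest rank vector. RMEC is anonymous and neutral, and satisfies very strong SD-participation and proportional share [2].

## 4 Layered Profiles

In our profiles, an alternative that serves a large part of some group is disliked by certain other agents. Once these agents are removed, a symmetry makes such alternatives rare among others that the rule must treat identically. Participation then limits how much probability they can recover when the agents return.

We first show how to give many subprofiles prescribed symmetries at once, and then specify the agents.

### 4.1 Prescribing symmetries

Let $\mathcal K$ be a family of subsets of $N$ that contains all singletons and is closed under taking subsets. For each $S\in\mathcal K$, let $h_S:N\to\{0,\dots,D\}$ vanish on $S$. Assume that $h_S\le h_{S'}$ whenever $S\subseteq S'$.

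A *pattern* is a pair $(S,h)$, where $S\in\mathcal K$ and $h:N\to\{0,\dots,D\}$ vanishes on $S$ and satisfies $h\ge h_S$. Each alternative $a$ will have a pattern $(S_a,h_a)$. Agent $i$ has first choices $T_i=\{a:i\in S_a\}$. She ranks the remaining alternatives by their *penalty* $h_a(i)$, preferring smaller penalties. Thus she has at most $D+2$ equivalence classes.

A permutation $g$ of $P\subseteq N$ is a *symmetry of $P$* if it permutes the members of $\mathcal K$ contained in $P$, and $h_{gS}(gi)=h_S(i)$ for all such members $S$ and all $i\in P$.

**Lemma 1.** *For every $\varepsilon\in(0,1)$, one can choose a positive number of alternatives of each pattern so that the following hold for every anonymous and neutral $f$ and every nonempty $P\subseteq N$, when $a$ is drawn from $f(\succsim_P)$.*

1. *The distribution of $S_a\cap P$ is invariant under every symmetry of $P$.*
2. *With probability at least $1-\varepsilon$, we have $S_a\subseteq P$ and $h_a(i)=h_{S_a}(i)$ for all $i\notin P$.*

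*Proof.* Order patterns by letting $(S,h)\le(S',h')$ if $S\subseteq S'$ and $h\le h'$. The integer
$$\rho(S,h)=(nD+1)|S|+\sum_{i\in N}\bigl(h(i)-h_S(i)\bigr)$$
is strictly increasing in this order, since the sum lies between $0$ and $nD$. Let $R$ be its maximum value. Let $L$ be an integer at least $1/\varepsilon$ times the number of patterns. Define integers $\mu(\pi)$, from larger patterns to smaller ones, by
$$\sum_{\pi'\ge\pi}\mu(\pi')=L^{R-\rho(\pi)}.\tag{1}$$
Downward induction gives $0<\mu(\pi)\le L^{R-\rho(\pi)}$ and
$$\sum_{\pi'>\pi}\mu(\pi')\le\varepsilon L^{R-\rho(\pi)}.\tag{2}$$
Take $\mu(\pi)$ alternatives of pattern $\pi$.

Fix $P$, and call $(S\cap P,h|_P)$ the *trace* of $(S,h)$. Order traces in the same way as patterns. For a trace $\theta=(S_0,h_0)$, let $\theta^*$ have set $S_0$ and penalties $h_0$ on $P$ and $h_{S_0}$ outside $P$. Because $h_S$ is monotone in $S$, the pair $\theta^*$ is a pattern, and a pattern has trace at least $\theta$ exactly when it is at least $\theta^*$. By (1), exactly $L^{R-\rho(\theta^*)}$ alternatives have trace at least $\theta$.

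A symmetry $g$ of $P$ permutes the traces and preserves their order. It also preserves
$$\rho(\theta^*)=(nD+1)|S_0|+\sum_{i\in P}\bigl(h_0(i)-h_{S_0}(i)\bigr).$$
By downward induction, equally many alternatives have traces $\theta$ and $g\theta$. Hence $g$, together with a permutation of $A$ that sends alternatives of trace $\theta$ to alternatives of trace $g\theta$, leaves $\succsim_P$ unchanged. Anonymity and neutrality give the first statement.

By neutrality, alternatives with the same trace have the same probability. By (1) and (2), at most an $\varepsilon$ fraction of those with trace $\theta$ have a pattern other than $\theta^*$. This gives the second statement. ∎

### 4.2 The construction

The construction has positive integer parameters $d,J,K,r$ and $b,c\ge2$.

**Agents.** Take a rooted tree whose internal nodes have $c$ children each and whose $s=c^d$ leaves have depth $d$. The root has depth $0$, and each node counts as its own ancestor.

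There are $J$ identical *districts*, each with its own *slots*. A district has $K$ slots of *layer* $0$ and $b-1$ slots of each layer $1,\dots,d$. An agent is a pair $(v,\sigma)$ consisting of a leaf and a slot. She inherits the district and layer of $\sigma$, and lies *below* the ancestors of $v$. Hence
$$n=sJ\bigl(K+d(b-1)\bigr).$$
Agents of layer $0$ are *citizens*, and the others are *helpers*.

For a node $u$ and a slot $\sigma$, the *block* $[u,\sigma]$ consists of the agents below $u$ with slot $\sigma$. Its depth is that of $u$, and its layer is that of $\sigma$.

**Clusters.** A cluster is a set of agents divided into parts.

- The only cluster of *level* $-1$ is $N$. Its parts are the districts.
- For each district and each node $w$ of depth $k\ge0$, the district's agents below $w$ of layer at most $k$ form a cluster of level $k$. Each of its blocks $[w,\sigma]$ of layer $k$ is a part. If $k\ge1$, the remaining agents form one further part, the *old part*.

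Two agents *clash at level $k$* if they lie in different parts of a cluster of level $k$. Within a district, this means that their slots differ, the larger of their layers is $k$, and they lie below a common node of depth $k$. Two agents clash at no more than one level.

A set is *consistent* if no two of its members clash at a level $k\ge0$. In a consistent set, the members of layer at most $k$ that lie in one district and below one node of depth $k$ all have the same slot.

**Tests.** A *test* is a block of some depth $t<d$ whose layer is at most $t$. There are fewer than $n$ tests, because there are $n/c^{d-t}$ blocks of depth $t$. A set *triggers* the test $[u,\sigma]$ if it meets $[w,\sigma]$ for more than $r$ children $w$ of $u$.

An agent *opposes* a test of depth $t$ *at level $k$* if $k\le t$ and she clashes at level $k$ with one of its members. She then clashes at that level with all its members. The *penalty* of this opposition is
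$$(d+1)t+d-k.$$
It lies between $1$ and $D=d(d+1)$ and determines $t$ and $k$. Deeper tests have larger penalties. At equal depth, lower levels have larger penalties.

**Preferences.** Let $\mathcal K$ consist of the consistent sets that

- lie in one district, or
- contain only helpers and trigger no test.

Let $h_S(i)$ be the largest penalty with which $i$ opposes a test triggered by $S$, or $0$ if there is none.

The family $\mathcal K$ contains all singletons and is closed under subsets, and $h_S$ is monotone in $S$. If $S\in\mathcal K$ triggers a test, then $S$ meets that test and no two members of $S$ clash at any level. Hence $h_S$ vanishes on $S$, and Lemma 1 applies.

Put $\Lambda=d(2d+1)$ and choose $\varepsilon\in(0,1)$ with
$$\Pr[\mathrm{Bin}(c,1/b)>r-\Lambda]\le\varepsilon.\tag{3}$$
The *layered profile* is the profile given by Lemma 1 for this $\varepsilon$. Each agent has at most $d^2+d+2$ equivalence classes.

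We will use two facts about citizens. First, the $s$ citizens of any one slot form a set in $\mathcal K$, so they are a cohesive group. Second,

$$\text{a set in }\mathcal K\text{ that triggers no test contains at most }r^d\text{ citizens.}\tag{4}$$

Indeed, its citizens share one slot, and at every node they occur below at most $r$ children.

**Example 1.** Let $d=b=2$ and $J=K=1$, with $c$ large and $r/c$ slightly above $1/2$. There are three slots $x,y,z$, of layers $0,1,2$. Each is a cohesive third of the electorate, so welfare $1/3$ for everyone is feasible. A consistent set uses at most one of $x,y$ below each child of the root, and at most one agent at each leaf.

Fix a child $u$ of the root. If the agents in $[u,y]$ abstain, then $x$ and $z$ can be exchanged independently at each leaf below $u$. The outcome therefore rarely serves much more than half of $[u,x]$. The agents in $[u,y]$ penalize the alternatives that do, so these remain rare when they vote.

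In the full profile, $x$ and $y$ can be exchanged independently below each child of the root. This halves the citizens' welfare once more, to about $1/4$ at most. The next section proves this reasoning for all parameters.

## 5 Limits of Strong Participation

### 5.1 Tests are rarely triggered

Fix a layered profile and an anonymous and neutral PSCF $f$ with strong SD-participation. For a nonempty $P\subseteq N$ and a set of tests $\mathcal E$, let $p_P[\mathcal E]$ be the probability under $f(\succsim_P)$ that $S_a\cap P$ triggers a member of $\mathcal E$. For a single test $e$ we write $p_P[e]$. This is zero if $e$ is disjoint from $P$.

The next lemma is our only use of participation.

**Lemma 2.** *Let $i\in P$ with $|P|\ge2$, and let $\mathcal E$ be the set of tests that $i$ opposes with penalty at least $y\ge1$. Then $p_P[\mathcal E]\le p_{P\setminus\{i\}}[\mathcal E]+\varepsilon$.*

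*Proof.* The set $H=\{a:h_a(i)\ge y\}$ is a lower set of $i$. It contains every alternative counted by $p_P[\mathcal E]$. By strong SD-participation,
$$p_P[\mathcal E]\le f(\succsim_P)(H)\le f(\succsim_{P\setminus\{i\}})(H).$$
Under the last lottery, except with probability at most $\varepsilon$, we have $S_a\subseteq P\setminus\{i\}$ and $h_a(i)=h_{S_a}(i)$ by Lemma 1. Such an alternative belongs to $H$ only if $S_a$ triggers a member of $\mathcal E$. ∎

A set *splits* a block if it contains some but not all of its members. We call $P$ *$(t,x)$-regular* if the following hold for every $j$ with $t<j\le d$:

- $P$ splits at most $x$ blocks of depth $j$.
- If $P$ contains an agent of layer less than $j$ from some district, it contains all that district's agents of layer $j$.

Increasing $t$ or $x$ weakens the condition. The set $N$ is $(0,0)$-regular.

**Lemma 3.** *Let $e$ be a test of depth $t$, and let $P$ be a $(t,\Lambda)$-regular set that meets $e$. If no agent of $P$ opposes $e$, then $p_P[e]\le\varepsilon$.*

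*Proof.* Write $e=[u,\sigma]$. The set $P$ lies in the district of $e$. Let $Q$ consist of $\sigma$ and that district's $b-1$ slots of layer $t+1$. By regularity, $P$ contains all the district's agents of layer $t+1$.

Call a child $w$ of $u$ *full* if $[w,\sigma]\subseteq P$. For a full child $w$, let $W\subseteq P$ be the union of the blocks $[w,\tau]$ with $\tau\in Q$. Let $g$ apply one permutation of $Q$ to the slots of all agents in $W$, and fix all other agents. We show that $g$ is a symmetry of $P$.

First, $g$ preserves clashes within $P$ and their levels. Two members of $W$ clash exactly when their slots differ, and then at level $t+1$. Now take $i\in W$ and $i'\in P\setminus W$. If $i'$ has layer above $t+1$, their relation does not depend on which slot in $Q$ agent $i$ has. Otherwise they do not clash, for the following reasons.

- A clash at level $t+1$ would put $i'$ below $w$, with a slot other than $\sigma$ of layer at most $t$. Then $i'$ would oppose $e$.
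- A clash at level at most $t$ would force $i$ to have slot $\sigma$. Then $i\in e$, and again $i'$ would oppose $e$.

Thus $g$ permutes the consistent subsets of $P$, which are the members of $\mathcal K$ contained in $P$.

Next, suppose that such a subset $S$ triggers a test $e'$ that is opposed by some $i\in P$. If $e'$ has depth above $t$, it is contained in $W$ or disjoint from it. Then $ge'$ is a test of the same depth, triggered by $gS$. If $e'$ has depth at most $t$, it is disjoint from $W$, since otherwise $e'\supseteq e$ and $i$ would oppose $e$. Again $gS$ triggers $ge'=e'$.

In both cases $i$ clashes with a member of $S\cap e'$, so $gi$ opposes $ge'$ with the same penalty. Hence $h_{gS}(gi)\ge h_S(i)$. The same argument for $g^{-1}$ gives equality, so $g$ is a symmetry.

Now apply an independent, uniformly random permutation of $Q$ at each full child. By Lemma 1, this preserves the distribution of $S_a\cap P$. A consistent set uses at most one slot of $Q$ below each child. Its random image therefore meets the blocks $[w,\sigma]$ of the full children independently, each with probability at most $1/b$. At most $\Lambda$ other children have a block $[w,\sigma]$ that meets $P$. The claim follows from (3). ∎

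It remains to remove the opponents of a test. Different opponents penalize different tests, and the rule may move probability among these as agents leave. The order of the penalties lets us bound the resulting loss.

**Proposition 1.** *On a layered profile, every anonymous and neutral PSCF with strong SD-participation gives total probability at most $\delta=n^{4\Lambda}\varepsilon$ to the alternatives $a$ for which $S_a$ triggers a test.*

*Proof.* Let $e$ be a test of depth $t$ and layer $\ell$, and let $P$ meet $e$. For $\ell\le k\le t$, say that $e$ is *$k$-clear in $P$* if no agent of $P$ opposes it at a level at most $k$. Define the *stage* of $(e,P)$ as follows.

- (a) If $e$ is $k$-clear for some $k$, the stage is $t-k$ for the largest such $k$.
- (b) Otherwise, if $P$ lies in one district, the stage is $t+1+\ell$.
- (c) Otherwise, the stage is $2t+2$.

Stages lie between $0$ and $2d$. The *index* of $(e,P)$ is its stage plus $(2d+1)(d-1-t)$. Every index is less than $\Lambda$, and a pair with a deeper test has a smaller index.

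We prove by induction on the index $I$ that
$$p_P[e]\le n^{4I}\varepsilon\qquad\text{whenever }P\text{ is }(t,\Lambda-I)\text{-regular}.\tag{5}$$
The proposition follows by taking $P=N$ and summing over the fewer than $n$ tests.

At stage $0$, Lemma 3 gives (5). Suppose that the stage is positive, and put $\beta=n^{4(I-1)}\varepsilon\ge\varepsilon$.

*Choosing a cluster.* Take the cluster containing $e$ whose level $\kappa$ is $k+1$ in case (a), $\ell$ in case (b), and $-1$ in case (c). In each case $\kappa\le t$, so a test of depth $t$ that meets the cluster lies in one of its parts. We claim two properties.

- **(A)** Suppose that a test $e'$ of depth $t$ meets $P'\subseteq P$, and is opposed at a level below $\kappa$ by an agent of $P$ in the cluster. Then $(e',P')$ has a smaller stage than $(e,P)$.
- **(B)** Suppose that $P'$ arises from $P$ by removing all parts of the cluster but one. If a test $e'$ of depth $t$ in the remaining part meets $P'$, then $(e',P')$ has a smaller stage than $(e,P)$.

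In case (a), $P$ lies in one district. All its agents in the old part have the slot of $e$, since any other would oppose $e$ at a level at most $k$. An agent who clashes with one of them at a level at most $k$ would likewise oppose $e$ at that level. Agents in the other parts have layer $k+1$, and cannot clash within the district at a lower level. Hence no agent of $P$ in the cluster clashes with any agent of $P$ at a level at most $k$. This makes (A) vacuous. It also shows that in (B) the test $e'$ is $(k+1)$-clear in $P'$.

In case (b), $P$ again lies in one district. A test as in (A) has layer less than $\ell$, so its stage is at most $t+\ell$. The same holds in (B) if the old part remains. If another part remains, then $e'$ has layer $\ell$ and is $\ell$-clear in $P'$.

In case (c), property (A) is vacuous. In (B) only one district remains, so the stage is at most $2t+1$.

*Removing one part.* Let $V_1,\dots,V_z$ be the parts of the cluster that meet $P$. Let $\mathcal E$ be the set of tests of depth $t$ in the cluster, and let $\mathcal E_j$ consist of those outside $V_j$. For nonempty $Z\subseteq\{1,\dots,z\}$, put
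$$P_Z=P\setminus\bigcup_{j\notin Z}V_j,\qquad M(Z)=p_{P_Z}[\mathcal E].$$

Let $|Z|\ge2$ and $j\in Z$. Order $V_j$ by increasing layer, then by slot, and then by the left-to-right order of the leaves. Remove its members from $P_Z$ one at a time in this order.

An initial segment of $V_j$ splits at most one block of each depth above $t$, and $V_j$ itself splits none. The removed agents either all have layer at most $t$, or form a district that is removed in increasing order of layers. It follows that every $P_Z$ is $(t,\Lambda-I)$-regular, and every intermediate set is $(t,\Lambda-I+1)$-regular. The induction hypothesis therefore applies at these sets to all pairs of smaller index.

For a removed agent $i$, the set $\mathcal E_j$ consists exactly of the tests that she opposes with penalty $(d+1)t+d-\kappa$. A test that she opposes with a larger penalty is deeper than $e$, or has depth $t$ and is opposed at a level below $\kappa$. By induction and (A), each such test has probability at most $\beta$ after her removal. If $P'$ is the set just before her removal, Lemma 2 gives
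$$p_{P'}[\mathcal E_j]\le p_{P'\setminus\{i\}}[\mathcal E_j]+(n-1)\beta+\varepsilon\le p_{P'\setminus\{i\}}[\mathcal E_j]+n\beta.$$
Summing over the removed agents yields
$$p_{P_Z}[\mathcal E_j]\le M(Z\setminus\{j\})+n^2\beta.\tag{6}$$

*Averaging over the parts.* A set that triggers a test in $\mathcal E$ triggers one in $\mathcal E_j$ for all but at most one $j$. Hence (6) implies
$$(|Z|-1)M(Z)\le\sum_{j\in Z}\bigl(M(Z\setminus\{j\})+n^2\beta\bigr).$$
Let $M_y$ be the maximum of $M(Z)$ over sets of size $y$. For $y\ge2$ we obtain
$$\frac{M_y}{y}\le\frac{M_{y-1}}{y-1}+n^2\beta.$$
By induction and (B), $M_1\le n\beta$. Since $z\le n$,
$$p_P[e]\le M_z\le z^2n^2\beta\le n^4\beta=n^{4I}\varepsilon.$$
This proves (5). ∎

We will use the following *standard parameters* twice:
$$c=b,\qquad r=\Lambda+\lceil(4\Lambda+1)\log_2n\rceil,\qquad\varepsilon=2^{\Lambda-r}.$$
Note that $n$ does not depend on $r$. Condition (3) holds because $\Pr[\mathrm{Bin}(b,1/b)\ge j]\le1/j!\le2^{1-j}$. These parameters give $\delta\le1/n$, and $r=O(\log n)$ for fixed $d$.

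### 5.2 Efficiency

We begin with the guarantee of RMEC (compare [1]).

**Proposition 2.** *On every profile with $n$ agents, RMEC has first-choice inefficiency at most $n^{1/3}$.*

*Proof.* Let $N(a)=\{i:a\in T_i\}$, let $s_i=\max_{a\in T_i}|N(a)|$, and let $M=\max_i s_i$. Agent $j$ contributes only to alternatives $a\in T_j$ with $|N(a)|=s_j$. Let $p$ be the RMEC outcome, and suppose that $q(T_i)\ge\lambda p(T_i)$ for all $i$.

At least $M$ agents have $s_i=M$, so
$$M\ge\sum_iq(T_i)\ge\lambda\sum_ip(T_i)=\frac\lambda n\sum_js_j\ge\frac{\lambda M^2}{n}.$$
Thus $\lambda\le n/M$.

Next put $w(a)=\sum_{i\in N(a)}1/s_i$. Every alternative has $w(a)\le1$. An alternative to which $j$ contributes has $w(a)\ge\max\{1/s_j,\,s_j/M\}\ge M^{-1/2}$. Hence
$$1\ge\sum_i\frac{q(T_i)}{s_i}\ge\lambda\sum_i\frac{p(T_i)}{s_i}\ge\lambda M^{-1/2}.$$
Thus $\lambda^2\le M$. Together, the two bounds give $\lambda^3\le n$. ∎

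Our main result shows that the axioms of RMEC permit no smaller exponent.

**Proposition 3.** *For every integer $d\ge2$ there is a constant $C_d>0$ with the following property. For every $n$, every anonymous and neutral PSCF with strong SD-participation and proportional share has first-choice inefficiency at least*
$$C_d\,n^{(1-1/d)/3}$$
*on some profile with at most $n$ agents and at most $d^2+d+2$ equivalence classes per agent. The number of alternatives depends on $n$ and $d$.*

*Proof.* Use the standard parameters with $J=K=s=b^d$. There are $s^3$ citizens and $s^2d(b-1)\le s^3$ helpers. Let $p$ be the outcome on the layered profile.

Let $A_1$ consist of the alternatives $a$ for which $S_a$ contains a citizen and triggers no test, and let $A_2=A\setminus A_1$. Apply proportional share to the set of all citizens. It shows that the alternatives that are no citizen's first choice have total probability at most $d(b-1)/s$. Proposition 1 therefore gives
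$$p(A_2)\le\frac{d(b-1)}s+\delta\le\frac{db}{s}.$$

Permutations of the districts, permutations of the citizen slots within a district, and automorphisms of the tree all induce symmetries of $N$. They preserve the condition defining $A_1$. By Lemma 1, $p(T_i\cap A_1)$ is the same for all citizens. It is also the same for the $s$ copies of any helper in the different districts. We now define three lotteries.

The lottery $q_1$ picks one of the $s^2$ citizen slots uniformly and selects a common first choice of its agents. By (4), each citizen $i$ has $p(T_i\cap A_1)\le r^d/s^3$. Therefore
$$q_1(T_i)\ge\frac1{s^2}\ge\frac{s}{r^d}\,p(T_i\cap A_1).$$

The lottery $q_2$ draws $a$ from $p$ and keeps it if $a\in A_2$. If $a\in A_1$, then $S_a$ lies in one district. Copy the helpers of $S_a$ into every district. The resulting set is consistent, contains only helpers, and triggers no test, so it belongs to $\mathcal K$. The lottery selects an alternative with this set. A helper $i$ is then served whenever $a\in A_1$ serves one of her $s$ copies. These events are disjoint, so
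$$q_2(T_i)\ge s\,p(T_i\cap A_1).$$

The lottery $q_3$ is $p$ conditioned on $A_2$, or is arbitrary if $p(A_2)=0$. For every agent $i$,
$$q_3(T_i)\ge\frac{s}{db}\,p(T_i\cap A_2).$$

Thus $(q_1+q_2+q_3)/3$ multiplies every agent's welfare by at least
$$\frac{s}{3\max\{r^d,db\}}.$$
For fixed $d$ we have $r=O(\log b)$, so this equals $b^{d-1}/(3d)$ for all large $b$. Given a large $n$, choose the largest $b$ with $2b^{3d}\le n$. This proves the bound for large $n$. Decreasing $C_d$ covers the remaining values, since inefficiency is always at least $1$. ∎

Since $d$ is arbitrary, Propositions 2 and 3 show that the best worst-case first-choice inefficiency under these axioms, over profiles with at most $n$ agents, is $n^{1/3-o(1)}$.

### 5.3 Cohesive groups

For the next result, we need neither symmetry nor proportional share.

**Proposition 4.** *Let $f$ be any PSCF with strong SD-participation, and fix an integer $d\ge1$. The following hold on profiles with at most $d^2+d+2$ equivalence classes per agent and sufficiently many alternatives.*

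1. *For infinitely many $n$, some profile with $n$ agents has a cohesive group of size $\Omega(n^{d/(d+1)})$ whose average welfare is $O((\log n)^d/n)$. The constants depend only on $d$.*
2. *For every $\eta>0$, some profile has a cohesive group that forms a fraction $1/(d+1)$ of the agents and has average welfare at most $2^{-d}+\eta$.*

*Proof.* Fix a layered profile on $N$ and $A$. Define $\bar f$ on profiles of subsets of $N$ by relabeling $N$ and $A$ uniformly at random, applying $f$, and undoing the relabeling of $A$. The participation inequalities are linear, so $\bar f$ satisfies them. It is also anonymous and neutral on these profiles, which are the only ones used in Proposition 1.

By that proposition and (4), the citizens' total welfare under $\bar f$ is at most $r^d+s\delta$. The same bound must then hold under $f$ for some relabeling. In that profile, one of the $JK$ cohesive groups of $s$ citizens has average welfare at most
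$$\frac{r^d+s\delta}{JKs}.\tag{7}$$

For the first statement, use the standard parameters with $J=1$ and $K=db$, and let $b$ grow. At least half of the agents are citizens, and $n\le2db^{d+1}$. Hence $s\ge(n/(2d))^{d/(d+1)}$, and (7) is at most $2(r^d+1)/n=O((\log n)^d/n)$.

For the second statement, take $J=K=1$ and $b=2$, so that $n=(d+1)s$. Choose $\theta\in(1/2,1)$ with $\theta^d<2^{-d}+\eta$. Put $r=\lceil\theta c\rceil$ and let $c$ grow. By Hoeffding's inequality, (3) holds with $\varepsilon=e^{-\Omega(c)}$. As $n$ is polynomial in $c$, we have $\delta\to0$. Thus (7), which equals $(r/c)^d+\delta$, tends to $\theta^d$. ∎

## 6 Discussion

RMEC makes no attempt to coordinate contributions, yet its worst-case first-choice guarantees are nearly the best available. Its axioms allow no smaller exponent of inefficiency. For cohesive groups of size $n^{1-\gamma}$, strong SD-participation allows at most a polylogarithmic improvement on its individual guarantee.

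**The role of the axioms.** Neither lower bound survives if strong SD-participation is weakened to SD-participation. Consider the lotteries that maximize $\prod_ip(T_i)$, and select the one of least Euclidean norm. This rule is anonymous and neutral, and has first-choice inefficiency $1$. By the results for dichotomous preferences [1,4], it satisfies proportional share and gives every cohesive group $G$ average welfare at least $|G|/n$. Moreover, voting strictly raises an agent's welfare, unless that welfare is already $1$, in which case it stays $1$. Abstention is therefore never an SD-improvement.

Proposition 3 also fails if only half of the proportional share is required. Mix RMEC in equal parts with the uniform lottery over the alternatives that are first choices of the most agents. The latter rule satisfies strong SD-participation and maximizes total welfare. The mixture thus satisfies very strong SD-participation and has first-choice inefficiency at most $2$. Proposition 4 still applies to it.

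**Open questions.** For fixed $d$, our profiles have $2^{\mathrm{poly}(n)}$ alternatives, and the number of equivalence classes grows as the exponent approaches $1/3$. We do not know whether polynomially many alternatives, or three classes, suffice for the same exponent. It is also open whether Proposition 3 holds when the improving lottery must additionally SD-dominate the outcome. Finally, can a PSCF with strong SD-participation guarantee a cohesive minority of fixed relative size any positive average welfare, independently of the numbers of agents and alternatives?
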